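\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp bound on the number of scalar controls for the null-controllability of three-dimensional coupled Stokes systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

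\begin{abstract}
We study Stokes systems with constant couplings in a smooth bounded domain of $\R^3$, driven by scalar controls, each acting in one fixed direction. Suppose that the Kalman rank condition can be met with $m$ vector controls. We show that $\lceil 8m/5\rceil$ scalar controls, with suitable weights and directions, give null-controllability in any time $T$, from arbitrary sets of positive measure and at cost $Ce^{C/T}$. The number previously known was $2m$. The new bound is sharp: for any given couplings, fewer controls fail in all balls, except possibly for countably many radii. The obstruction is an eigenspace of dimension eight on which each control has rank at most five. The positive result rests on a spectral inequality that recovers five velocity fields from eight scalar observations.
\end{abstract}

\section{Introduction}

A basic question in the control of coupled equations is how few controls are needed. For parabolic systems with constant couplings it is answered by a Kalman rank condition \cite{AKBDGB09}. For fluids there is a second way to save controls, since a force need not have all its components. In dimension three, two components control one Stokes system \cite{CG09}, while one component may fail \cite{LZ96,DF97}. (The one-component result of \cite{CL14} concerns the Navier--Stokes system and uses the nonlinearity.) After the work \cite{Gue07} on two coupled Stokes systems, Takahashi, de Teresa and Wu-Zhang treated any number of them, with diagonal viscosities and two components per control \cite{TdTWZ23,TdTWZ24}. Le Balc'h and de Teresa \cite{LBdT25} allowed non-diagonal viscosities and different measurable supports, and obtained the cost $Ce^{C/T}$, using all three components. They asked for a spectral inequality with one component removed, which Chaves-Silva, Ferreira-Silva and Souza proved for open sets \cite{CSFSS25}. Thus $m$ vector controls can be traded for $2m$ scalar ones, and the case of a single fluid suggests that this is the limit. We show that the limit is $\lceil 8m/5\rceil$.

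Let $\Omega\subset\R^3$ be a bounded connected open set with $C^\infty$ boundary $\Sigma$ and outward normal $\nu$. For $1\le i\le n$, consider
\begin{equation}\label{eq:system}
\left\{
\begin{array}{ll}
\partial_t y^{(i)}+\sum_{l=1}^n d_{i,l}(-\Delta y^{(l)}+\nabla p^{(l)})+\sum_{l=1}^n q_{i,l}y^{(l)}\\[2pt]
\qquad=\sum_{j=1}^s b_{i,j}\,v_j1_{\omega_j}\,a_j&\text{in }(0,T)\times\Omega,\\[2pt]
\dive y^{(i)}=0&\text{in }(0,T)\times\Omega,\\
y^{(i)}=0&\text{on }(0,T)\times\Sigma,\\
y^{(i)}(0)=y_0^{(i)}&\text{in }\Omega.
\end{array}\right.
\end{equation}
The $s$ controls $v_j(t,x)$ are scalar. The directions $a_j\in\R^3$ and the real matrices $D=(d_{i,l})$, $Q=(q_{i,l})$, $B=(b_{i,j})$ are constant, and the sets $\omega_j\subset\Omega$ have positive measure. Throughout, $\langle DX,X\rangle\ge c|X|^2$ on $\R^n$ for some $c>0$. This is the model of \cite{LBdT25} with each control confined to a line. A control with values in a plane, or in $\R^3$, counts as two or three scalar controls.

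Let $\mathcal H$ be the space of divergence-free fields in $L^2(\Omega)^3$ tangent to $\Sigma$, let $\A$ be the Dirichlet Stokes operator on $\mathcal H$, and put $\mathbb L=D\A+Q$. Norms without a subscript are $L^2(\Omega)$ norms. A matrix $R\in\R^{n\times m}$ satisfies the \emph{Kalman condition} if
\begin{equation}\label{eq:kalman}
\rank\big[R\mid(\gamma D+Q)R\mid\cdots\mid(\gamma D+Q)^{n-1}R\big]=n
\quad\text{for every eigenvalue $\gamma$ of $\A$}.
\end{equation}
By \cite[Theorem 1.2 and Proposition 2.1]{LBdT25}, this is equivalent to null-controllability by $m$ vector controls distributed among the equations by $R$, and the cost is then at most $Ce^{C/T}$.

\begin{definition}
System \eqref{eq:system} is null-controllable at time $T$ with cost $K$ if every $y_0\in\mathcal H^n$ can be steered to $y(T)=0$ by controls with $\norm{v}_{L^2((0,T)\times\Omega)}\le K\norm{y_0}$. We write $s_*(\Omega,D,Q)$ for the least $s$ for which this holds for some $B$, $(a_j)$, $(\omega_j)$, $T$ and $K$. We write $m_*(\Omega,D,Q)$ for the least $m$ for which some $R$ satisfies \eqref{eq:kalman}.
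\end{definition}

Our main result compares these two numbers.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] Let $m\ge1$ and $s=\lceil8m/5\rceil$. There are $\Lambda\in\R^{m\times s}$ and $a_1,\dots,a_s\in\R^3$, depending only on $\Omega$ and $m$, with the following property. If $R\in\R^{n\times m}$ satisfies \eqref{eq:kalman}, then for any sets $\omega_j$ of positive measure, system \eqref{eq:system} with $B=R\Lambda$ is null-controllable at every time $T>0$ with cost $Ce^{C/T}$, where $C$ is independent of $T$. In particular,
\begin{equation}\label{eq:bound}
s_*(\Omega,D,Q)\le\Big\lceil\frac85\,m_*(\Omega,D,Q)\Big\rceil.
\end{equation}
\item[(ii)] For every $(D,Q)$, equality holds in \eqref{eq:bound} when $\Omega$ is a ball whose radius avoids a countable set depending on $(D,Q)$. If $Q=0$ or $D$ is a multiple of the identity, equality holds in every ball.
\item[(iii)] If $D=I$, $Q=0$ and $s<2n$, then for any $\Omega$, $B$ and $(a_j)$ there is $c>0$ such that any admissible cost is at least $ce^{c/T}$ for small $T$, even if every $\omega_j$ equals $\Omega$.
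\end{enumerate}
\end{theorem}

Let us compare Theorem \ref{th:main} with earlier work.
\begin{enumerate}
\item The number of scalar controls is $3m$ in \cite{LBdT25} and $2m$ in \cite{TdTWZ24}. Inserting \cite{CSFSS25} into the proof of \cite{LBdT25} also gives $2m$. Our number is smaller for every $m\ge3$, with the same couplings, supports and cost as in \cite{LBdT25}.
\item By (ii), no result valid in all smooth domains can use fewer controls, whatever the weights, directions, supports and time. We do not claim equality in \eqref{eq:bound} for other domains.
\item By (iii), the order of the cost cannot be improved in general, even by enlarging the supports to the whole domain.
\item Our directions are chosen according to $\Omega$. As in \cite{TdTWZ24,LBdT25}, a given control has the same direction in all the equations, and the lower bound refers to this model.
\end{enumerate}

Part (ii) comes from a dimension count on classical eigenfunctions of the ball. The main work is (i). With fewer than $2m$ observations of $m$ divergence-free fields, some compactly supported fields are invisible, so the missing information has to come from the boundary. We first show that an observed component is determined up to $\Sigma$, modulo a small remainder. This step uses an idea of Chaves-Silva and Lebeau \cite{CSL16}, also used in \cite{CSFSS25}: in a Carleman estimate, a bound on tangential frequencies can replace a boundary condition. The new step is a study of the normal derivatives of the velocities. They solve an overdetermined system of transport equations on $\Sigma$, and for a suitable configuration of eight observations this system determines them, on every smooth boundary.

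Section \ref{sec:nec} proves (ii), given \eqref{eq:bound}, proves (iii), and gives examples. Section \ref{sec:suf} proves (i).

\section{Necessity of the number of controls}\label{sec:nec}

After reversing time, the adjoint state and the observations are
\[
\varphi(t)=e^{-t\mathbb L^*}\varphi_0,\qquad \mathbb L^*=D^{\mathsf T}\A+Q^{\mathsf T},\qquad
(\mathcal C\varphi)_j=1_{\omega_j}\sum_{i=1}^n b_{i,j}\,a_j\cdot\varphi^{(i)}.
\]
By duality \cite[Theorem 2.44]{Cor07}, null-controllability at time $T$ with cost $K$ is equivalent to
\begin{equation}\label{eq:obs}
\norm{\varphi(T)}^2\le K^2\int_0^T\norm{\mathcal C\varphi(t)}^2\,dt\qquad\text{for all }\varphi_0\in\mathcal H^n.
\end{equation}

\begin{lemma}\label{lem:ball}
If $\Omega$ is a ball, some eigenspace of $\A$ contains a space $E$ of dimension $8$ on which, for every $a\in\R^3$, the map $u\mapsto a\cdot u$ has rank at most $5$.
\end{lemma}

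\begin{proof}
By scaling, take the unit ball. Let $k\in(\pi,2\pi)$ solve $(3-k^2)\sin k=3k\cos k$. For $f(r)=\sin(kr)/r$ this means $f''(1)=f'(1)$. Hence
\[
\Phi(x)=f(|x|)-\tfrac12f'(1)|x|^2
\]
has vanishing gradient and Hessian on $\Sigma$. Also $(\Delta+k^2)\nabla\Phi=-k^2f'(1)x$. For $M\in\R^{3\times3}$, set
\[
u_M=\curl(M\nabla\Phi).
\]
This field is divergence-free and vanishes on $\Sigma$. The vector $(\Delta+k^2)u_M$ is constant, hence a gradient. Thus $\A u_M=k^2u_M$.

Write $\nabla\Phi=g(r)x$ with $r=|x|$, where $g$ is analytic and not constant. Then
\[
u_M=r^{-1}g'(r)\,x\times Mx+g(r)\curl(Mx).
\]
If $u_M=0$, the radial component gives $\curl(Mx)=0$. Then $x\times Mx\equiv0$, that is, $M\in\R I$. Conversely $u_I=0$. So $E=\{u_M\}$ has dimension $8$.

Let $a\ne0$. For $M=ac^{\mathsf T}$ with $c\in\R^3$, the field $u_M=\nabla(c\cdot\nabla\Phi)\times a$ is orthogonal to $a$. These matrices form a three-dimensional space that meets $\R I$ only at $0$, which proves the claim.
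\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (ii)]
Let $\kappa(\gamma)$ be the largest geometric multiplicity of a complex eigenvalue of $\gamma D+Q$. By the Hautus test and the rational canonical form, it is the least number of columns of a real matrix $R$ satisfying the rank condition at this one value of $\gamma$. Put $\kappa_0=\min_{\gamma>0}\kappa(\gamma)$, so that $m_*\ge\kappa_0$.

Let $\gamma$ be the eigenvalue of Lemma \ref{lem:ball}, and let $Y\subset\mathbb C^n$ be an eigenspace of $\gamma D^{\mathsf T}+Q^{\mathsf T}$ of dimension $\kappa(\gamma)$. Then $Y\otimes E$ has dimension $8\kappa(\gamma)$ and lies in an eigenspace of $\mathbb L^*$. Each of the $s$ observations has rank at most $5$ on it. If $5s<8\kappa(\gamma)$, some eigenvector of $\mathbb L^*$ is annihilated by $\mathcal C$. This contradicts \eqref{eq:obs}, which extends to complex data. Therefore $s_*\ge\lceil8\kappa_0/5\rceil$ in every ball.

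It remains to see when $m_*=\kappa_0$. Choose $R$ with $\kappa_0$ columns satisfying the rank condition at one $\gamma>0$. The minors are polynomials in $\gamma$, so the condition fails for at most finitely many $\gamma>0$. It fails for none if $Q=0$ or $D\in\R I$. The eigenvalues of a ball of radius $r$ are $r^{-2}$ times those of the unit ball, so they avoid this finite set for all but countably many $r$. For those radii $m_*=\kappa_0$, and \eqref{eq:bound} gives equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (iii)]
Consider the equations $\xi\cdot Z_i=0$ for $1\le i\le n$, and $\sum_ib_{i,j}a_j\cdot Z_i=0$ for $1\le j\le s$. Since $n+s<3n$, they have a nonzero solution $Z_1(\xi),\dots,Z_n(\xi)$ that is polynomial in $\xi\in\R^3$. Let $\Phi(t)$ solve the heat equation in $\R^3$ with $0\ne\Phi(0)\in C_c^\infty(\Omega)$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near the support of $\Phi(0)$, and put
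\[
\tilde\varphi^{(i)}(t)=\curl\big(\chi\curl Z_i(\partial)\Phi(t)\big).
\]
All derivatives of $\Phi(t)$ are $O(e^{-c/t})$ on the support of $\nabla\chi$. Hence
\[
\tilde\varphi^{(i)}=-\chi\Delta Z_i(\partial)\Phi+O(e^{-c/t}),\qquad
\mathcal C\tilde\varphi=O(e^{-c/t}),\qquad(\partial_t+\A)\tilde\varphi=O(e^{-c/t}).
\]
By Duhamel's formula, the adjoint state with $\varphi_0=\tilde\varphi(0)\ne0$ has observation $O(e^{-c/T})$ on $(0,T)$. Since $\varphi(T)\to\varphi_0$ as $T\to0$, the result follows from \eqref{eq:obs}.
\end{proof}

\noindent\textbf{Examples.}

\noindent\textbf{Case 1:} identical fluids. If $D=I$ and $Q=0$, then $m_*=n$. In a ball, $1,2,3,4,5$ fluids need exactly $2,4,5,7,8$ scalar controls.

\noindent\textbf{Case 2:} three fluids with five controls. Let $n=3$ and let $\Omega$, $D$, $Q$ be arbitrary. With the vectors $e_0,\dots,e_3$ of Theorem \ref{th:spectral} below, the system is null-controllable by the three forces
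\[
v_1e_1+v_4e_3+v_5e_0,\qquad v_2e_2+v_4e_3+v_5e_0,\qquad v_3e_1+v_4e_3,
\]
where $v_j$ is supported in $\omega_j$.

\noindent\textbf{Case 3:} parallel cascades. If $D=I$ and $Q$ is nilpotent with five Jordan blocks of any lengths, then $m_*=5$. Eight scalar controls suffice in every smooth domain, and seven never suffice in a ball.

\section{Sufficiency of the number of controls and optimal cost}\label{sec:suf}

For $\Gamma\ge1$, let $\E_\Gamma$ be the span of the eigenfunctions of $\A$ with eigenvalue at most $\Gamma$. The pressure $p$ of $u\in\E_\Gamma$ is defined by $\A u=-\Delta u+\nabla p$ and $\int_\Omega p=0$. It is harmonic. The min-max principle and elliptic regularity for the Stokes system \cite[Chapter I, Proposition 2.2]{Tem77} give
\begin{equation}\label{eq:reg}
\dim\E_\Gamma\le C\Gamma^{3/2},\qquad
\norm{u}_{H^l}+\norm{p}_{H^{l-1}}\le C_l\Gamma^{l/2}\norm u\quad(l\ge2).
\end{equation}

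We describe five velocity fields as a family of six fields with zero sum,
\begin{equation}\label{eq:family}
\mathbf u=(u_{jk})_{j,k\in\{1,2,3\},\,j\ne k},\qquad u_{jk}\in\E_\Gamma,\qquad\sum_{j\ne k}u_{jk}=0.
\end{equation}
Given $e_0,\dots,e_3\in\R^3$, let $\mathcal O\mathbf u=(\mathcal O_1\mathbf u,\dots,\mathcal O_8\mathbf u)$ consist of the eight scalar functions
\[
e_j\cdot u_{jk}\quad(j\ne k),\qquad e_0\cdot(u_{12}+u_{21}),\qquad e_0\cdot(u_{13}+u_{31}).
\]
Note that $e_0\cdot(u_{23}+u_{32})$ is minus the sum of the last two.

\begin{theorem}\label{th:spectral}
There are $e_0,\dots,e_3\in\R^3$, depending only on $\Omega$, with the following property. For any sets $\omega_1,\dots,\omega_8\subset\Omega$ of positive measure, there is $C>0$ such that for all $\Gamma\ge1$ and all families \eqref{eq:family},
\[
\norm{\mathbf u}\le Ce^{C\sqrt\Gamma}\sum_{l=1}^8\norm{\mathcal O_l\mathbf u}_{L^2(\omega_l)}.
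\]
\end{theorem}

\subsection{Estimate of one component up to the boundary}

In this subsection we fix $e\in\R^3$ and a set $\omega\subset\Omega$ of positive measure.

\begin{proposition}\label{prop:component}
Let $T_0>0$ and $M\in\mathbb N$. There is $C>0$ such that for $\Gamma\ge1$, $u\in\E_\Gamma$, $t\in[0,T_0]$ and $i\in\{0,1\}$,
\[
\norm{e\cdot\A^i\cos(t\sqrt\A)u}_{H^M(\Omega)}\le Ce^{C\sqrt\Gamma}\norm{e\cdot u}_{L^2(\omega)}+C\Gamma^{-1}\norm u.
\]
\end{proposition}

The proof needs an interior lemma and a boundary lemma. The first handles measurable sets through analyticity, as in \cite{CSSZ20}.

\begin{lemma}\label{lem:interior}
There is a ball $B_0\Subset\Omega$ such that for every $L>0$ there is $C>0$ with
\[
\norm{\Delta(e\cdot F(\A)u)}_{L^2(B_0)}\le Ce^{C\sqrt\Gamma}\norm{e\cdot u}_{L^2(\omega)}+Ce^{-L\sqrt\Gamma}\norm u
\]
for all $\Gamma\ge1$, $u\in\E_\Gamma$ and entire functions $F$ such that $|F(z)|\le1$ for $|z|\le2\Gamma$.
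\end{lemma}

\begin{proof}
Let $\norm u=1$ and $f=e\cdot u$. Let $x_*\in\Omega$ be a density point of $\omega$, and let $\mathcal D_r\subset\mathbb C^3$ be the polydisc of centre $x_*$ and radius $r$.

An eigenfunction satisfies $\gamma\phi=\nabla p-\Delta\phi$. Here $\nabla p$ is harmonic in $x$, and $e^{\sqrt\gamma x_0}\Delta\phi$ is harmonic in $(x_0,x)$. The analytic estimates for harmonic functions and \eqref{eq:reg} therefore give $r_0,C_0>0$, independent of $\Gamma$ and $u$, such that $f$ is holomorphic and bounded by $C_0e^{C_0\sqrt\Gamma}$ on $\mathcal D_{r_0}$.

The Remez inequality \cite{BG73}, together with Bernstein's bound for polynomials at complex points, gives an absolute constant $C_1\ge1$ such that
\[
\sup_{\mathcal D_{2r}}|P|\le C_1^{d+1}r^{-3/2}\norm{P}_{L^2(G)}
\]
whenever $\deg P\le d$ and $G\subset B(x_*,r)$ has at least half the measure of this ball. Fix $r\le r_0/(4C_1)$ so small that $B_0=B(x_*,r)\Subset\Omega$ and that $G=\omega\cap B_0$ is such a set. The Taylor polynomial of $f$ of degree $d$ approximates $f$ on $\mathcal D_{2r}$ within $C(2C_1)^{-d}e^{C_0\sqrt\Gamma}$. Thus, for every $d$,
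\begin{equation}\label{eq:remez}
\sup_{\mathcal D_{2r}}|f|\le CC_1^d\norm f_{L^2(\omega)}+C2^{-d}e^{C_0\sqrt\Gamma}.
\end{equation}

Expand $F(z)=\sum F_lz^l$, where $|F_l|\le(2\Gamma)^{-l}$, and put $l_0=\lceil2(L+1)\sqrt\Gamma\rceil$. By \eqref{eq:reg}, the terms with $l>l_0$ contribute at most $C\Gamma2^{-l_0}\le Ce^{-L\sqrt\Gamma}$. Since pressures are harmonic, $\Delta(e\cdot\A^lu)=(-1)^l\Delta^{l+1}f$. By Cauchy's inequalities, the other terms contribute at most
\[
\sum_{l\le l_0}(2\Gamma)^{-l}\big(C(l+1)\big)^{2l+2}\sup_{\mathcal D_{2r}}|f|\le C_Le^{C_L\sqrt\Gamma}\sup_{\mathcal D_{2r}}|f|.
\]
We conclude by \eqref{eq:remez} with $d=\lceil2(L+C_0+C_L)\sqrt\Gamma\rceil$.
\end{proof}

The second lemma is a form of the frequency localization of \cite{CSL16}. We include a proof.

\begin{lemma}\label{lem:tangential}
There is $K_1>0$ such that for every $l\in\mathbb N$, $\Gamma\ge1$ and $u\in\E_\Gamma$, the function $w=\Delta(e\cdot u)$ satisfies
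\[
\norm{\nabla_\Sigma w}_{L^2(\Sigma)}\le K_1\sqrt\Gamma\,\norm w_{L^2(\Sigma)}+C_l\Gamma^{-l}\norm u.
\]
\end{lemma}

\begin{proof}
Put $h=\Gamma^{-1/2}$. We work in a chart $(x',x_3)$ in which $\Omega=\{x_3>0\}$, keep the Cartesian components of vector fields, and fix a cutoff $\chi_*$ supported in the chart. For a constant $K_0$ to be chosen, call an operator \emph{admissible} if it has the form
\[
\Theta=\chi(x)\vartheta(hD')\chi_*(x).
\]
Here $\chi$ is smooth and supported in the interior of $\{\chi_*=1\}$. The function $\vartheta$ is smooth, takes values in $[0,1]$, is supported in $\{|\xi'|>K_0\}$, and equals $1$ for $|\xi'|\ge2K_0$. For each admissible $\Theta$ there is an admissible $\tilde\Theta$ whose symbol is $1$ near the support of $\chi\vartheta$. We use two facts from the semiclassical calculus in $x'$ \cite[Chapter 4]{Zwo12}. Products of such operators with separated symbols are $O(h^\infty)$, and commutators with smooth functions are $O(h)$, on each Sobolev space.

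Let $(\phi,p)$ be a normalized eigenpair with eigenvalue $\gamma\le h^{-2}$. By \eqref{eq:reg}, its Sobolev norms are polynomially bounded in $1/h$. Up to $O(h^\infty)$, the tangential frequencies of $\Theta\phi$ and $\Theta p$ exceed $K_0/h$. Hence
\begin{equation}\label{eq:gain}
\norm{\Theta f}_{H^i}\le C_0hK_0^{-1}\norm{\Theta f}_{H^{i+1}}+O(h^\infty),\qquad f\in\{\phi,p\},\quad i\in\{0,1\},
\end{equation}
where $C_0$ denotes constants independent of $\Theta$ and $K_0$. Set $N(\Theta)=\norm{\Theta\phi}_{H^2}+\norm{\Theta p}_{H^1}$. Since $\Theta\phi=0$ on $\Sigma$, the elliptic estimate for the Stokes system with prescribed divergence gives
\[
N(\Theta)\le C_0\big(\gamma\norm{\Theta\phi}+\norm{\Theta p}+\norm{[\Delta,\Theta]\phi}+\norm{[\nabla,\Theta]p}+\norm{[\dive,\Theta]\phi}_{H^1}\big).
\]
By \eqref{eq:gain}, the first two terms are absorbed once $K_0$ is fixed large enough. In the commutators we may replace $(\phi,p)$ by $\tilde\Theta(\phi,p)$, up to $O(h^\infty)$. Commuting $\Theta$ with a coefficient gains a factor $h$. Commuting it with a coordinate derivative removes that derivative, which also gains $h$ by \eqref{eq:gain}. Thus
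\[
N(\Theta)\le ChN(\tilde\Theta)+O(h^\infty).
\]
By iteration, $N(\Theta)=O(h^\infty)$ for every admissible $\Theta$. By interpolation, $\Theta\phi=O(h^\infty)$ in every Sobolev norm. The same then holds for
\[
\vartheta(hD')(\chi\Delta\phi)=\vartheta(hD')(\chi\Delta\tilde\Theta\phi)+O(h^\infty).
\]

Summing over $O(h^{-3})$ eigenfunctions and taking traces shows that $\vartheta(hD')(\chi w)$ is $O(h^\infty)\norm u$ in $H^1(\{x_3=0\})$. The rest of $\chi w$ has tangential frequencies at most $2K_0/h$. A partition of unity on $\Sigma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:component}]
Let $\norm u=1$, $u_*=\A^i\cos(t\sqrt\A)u$ and $b=\Gamma^{3/2}$. For $\mu\in\R$, define
\[
U(\mu)=e^{-(\A-\mu)^2/(2b)}u_*,\qquad W(\mu,\cdot)=\Delta(e\cdot U(\mu)).
\]
Since $b\,\partial_\mu U=(\A-\mu)U$, we have $(b\,\partial_\mu+\Delta+\mu)W=0$ in $\R\times\Omega$.

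\emph{Step 1: a Carleman estimate with boundary terms.}
By \cite[Lemma 1.1]{FI96} there is $\psi\in C^\infty(\overline\Omega)$, positive in $\Omega$, zero on $\Sigma$, and without critical points in $\overline\Omega\setminus B_0$. Put
\[
\Psi=e^{\lambda\psi}-1,\qquad\theta=(2\norm{\psi''}_\infty+1)\lambda e^{\lambda\psi}.
\]
For a fixed large $\lambda$ we have
\begin{equation}\label{eq:convex}
2\Psi''+\theta I\ge I\ \text{ on }\overline\Omega,\qquad
2\Psi''(\nabla\Psi,\nabla\Psi)-\theta|\nabla\Psi|^2>0\ \text{ on }\overline\Omega\setminus B_0.
\end{equation}
For $\tau\ge1$, the function $V=e^{\tau\Psi}W$ solves $P_1V+P_2V=0$, where
\[
P_1=\Delta+\tau^2|\nabla\Psi|^2+\mu,\qquad P_2=b\,\partial_\mu-2\tau\nabla\Psi\cdot\nabla-\tau\Delta\Psi.
\]
Consequently
\[
J:=\iint_{\R\times\Omega}P_1V\,(P_2V-\tau\theta V)\le C\tau^2\iint_{\R\times\Omega}V^2.
\]
Integration by parts, with $\nabla\Psi=-|\nabla\Psi|\nu$ on $\Sigma$, gives
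\begin{align*}
J={}&\iint_{\R\times\Omega}\Big[\tau(2\Psi''+\theta I)(\nabla V,\nabla V)+\tau^3\big(2\Psi''(\nabla\Psi,\nabla\Psi)-\theta|\nabla\Psi|^2\big)V^2\\
&\hspace{5em}+\tau V\,\nabla(\Delta\Psi+\theta)\cdot\nabla V-(\tau\theta\mu+b/2)V^2\Big]\\
&+\iint_{\R\times\Sigma}\Big[\tau|\nabla\Psi|\big((\partial_\nu V)^2-|\nabla_\Sigma V|^2+(\tau^2|\nabla\Psi|^2+\mu)V^2\big)\\
&\hspace{6em}+\big(b\,\partial_\mu V-\tau(\Delta\Psi+\theta)V\big)\partial_\nu V\Big].
\end{align*}
We use \eqref{eq:convex}, Young's inequality, and $V=W$ on $\Sigma$. For $\tau$ above a fixed threshold, we obtain
\begin{multline}\label{eq:carleman}
\tau^3\iint_{\R\times\Omega}V^2+\tau^3\iint_{\R\times\Sigma}W^2
\le C\tau^3\iint_{\R\times B_0}V^2+C\iint_{\R\times\Omega}(b+\tau|\mu|)V^2\\
+C\iint_{\R\times\Sigma}\big(\tau|\mu|W^2+\tau|\nabla_\Sigma W|^2+\tau^{-1}|b\,\partial_\mu W|^2\big).
\end{multline}

\emph{Step 2: absorption.}
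Take $\tau=K\sqrt\Gamma$ with $K$ a large constant. For $|\mu|>K\Gamma$,
\begin{equation}\label{eq:tail}
\norm{U(\mu)}\le\Gamma e^{-\mu^2/(8b)}\le\Gamma e^{-K^2\sqrt\Gamma/16}e^{-\mu^2/(16b)}.
\end{equation}
If $K>16\max\Psi$, this region contributes $O(\Gamma^{-\infty})$ to every term of \eqref{eq:carleman}. For $|\mu|\le K\Gamma$ we have $b+\tau|\mu|\le2\tau^3/K$. By Lemma \ref{lem:tangential},
\[
\tau\iint_{\R\times\Sigma}|\nabla_\Sigma W|^2\le\frac{2K_1^2}{K^2}\,\tau^3\iint_{\R\times\Sigma}W^2+O(\Gamma^{-\infty}).
\]
The Fourier transform of $U$ in $\mu$ has norm $\sqrt{2\pi b}\,e^{-b\xi^2/2}\norm{u_*}$ at frequency $\xi$. Moreover $b\xi^2>\sqrt\Gamma$ when $|b\xi|>\Gamma$. So Plancherel's theorem and \eqref{eq:reg} give
\[
\tau^{-1}\iint_{\R\times\Sigma}|b\,\partial_\mu W|^2\le K^{-4}\tau^3\iint_{\R\times\Sigma}W^2+O(\Gamma^{-\infty}).
\]
We now fix $K$ so large that all these terms are absorbed. Since $\Psi\ge0$,
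\begin{equation}\label{eq:W}
\norm W_{L^2(\R\times\Omega)}\le Ce^{C\sqrt\Gamma}\sup_{\mu\in\R}\norm{W(\mu,\cdot)}_{L^2(B_0)}+O(\Gamma^{-\infty}).
\end{equation}

\emph{Step 3: conclusion.}
The entire function $z^i\cos(t\sqrt z)e^{-(z-\mu)^2/(2b)}$ is bounded by $Ce^{C\sqrt\Gamma}$ on $|z|\le2\Gamma$, uniformly in $\mu\in\R$, because $(\operatorname{Im}z)^2/(2b)\le2\sqrt\Gamma$. Lemma \ref{lem:interior}, with $L$ large, then bounds the right side of \eqref{eq:W} by
\begin{equation}\label{eq:rhs}
Ce^{C\sqrt\Gamma}\norm{e\cdot u}_{L^2(\omega)}+O(\Gamma^{-\infty}).
\end{equation}
We have $\int_\R W\,d\mu=\sqrt{2\pi b}\,\Delta(e\cdot u_*)$. By the Cauchy--Schwarz inequality on $|\mu|\le K\Gamma$ and by \eqref{eq:tail}, $\norm{\Delta(e\cdot u_*)}$ obeys a bound of the form \eqref{eq:rhs}. So does $\norm{e\cdot u_*}$, since $u_*=0$ on $\Sigma$. Finally, apply \eqref{eq:reg} and the interpolation inequality
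\[
\norm f_{H^M}\le C\big(\Gamma^{M+2}\norm f+\Gamma^{-M-2}\norm f_{H^{2M}}\big)
\]
to $f=e\cdot u_*$.
\end{proof}

\subsection{Choice of the directions}

By Sard's theorem there is a unit vector $e_0$ such that $\pm e_0$ are regular values of $\nu:\Sigma\to\mathbb S^2$. The set $Z=\{\nu=\pm e_0\}$ is then finite and meets every component of $\Sigma$. The second fundamental form $\mathrm{II}_z$ is nondegenerate at each $z\in Z$.

Choose coordinates so that $e_0=(0,0,1)$ and the origin minimizes $x_3$ on $\Sigma$. Near the origin, $\Sigma$ is a graph $x_3=H(x')$, where $H(0)=0$, $\nabla H(0)=0$ and $S=H''(0)$ is positive definite. For plane vectors, write $(\xi_1,\xi_2)^\perp=(-\xi_2,\xi_1)$ and $\xi\wedge\zeta=\xi^\perp\cdot\zeta$.

We take
\[
e_j=(-\eps\eta_j,1),\qquad j=1,2,3,
\]
with $\eta_j\in\R^2$ and $\eps>0$. On $\Sigma$, for distinct $a,b\in\{0,1,2,3\}$, put
\[
T_a=\nu\times e_a,\qquad\ell_{ab}=T_a\cdot e_b=\det(\nu,e_a,e_b).
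\]
We require three conditions.
\begin{enumerate}
\item[(G1)] The $\eta_j$ are pairwise linearly independent and do not lie on one line.
\item[(G2)] $\mathrm{II}_z(\eta_j^\perp,\eta_k^\perp)\ne0$ for all $z\in Z$ and $j\ne k$.
\item[(G3)] Zero is a regular value of each $\ell_{ab}$.
\end{enumerate}
The first two hold for almost every $\eta=(\eta_1,\eta_2,\eta_3)$. Under them, $(\ell_{j0},\ell_{k0})$ are local coordinates near each $z\in Z$, and $T_j$ is transverse there to the curve $\{\ell_{k0}=0\}$.

For (G3), the derivative of $\ell_{ab}$ with respect to the horizontal part of $e_a$ vanishes only where $\nu$ is parallel to $e_b$. Hence each $\ell_{jk}$ is a submersion as a function of $(x,\eta)$. So is each $\ell_{j0}$, because its derivative in $x$ is nonzero on $Z$. By parametric transversality and Fubini's theorem, we can fix $\eta$ satisfying (G1) and (G2) such that (G3) holds for almost every $\eps$.

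To choose $\eps$, we study a finite-dimensional problem. It will turn out to be the system satisfied by the normal derivatives near the origin, in the variable $X=x'/\eps$. Let $\mathcal V_\eps$ be the space of families $(P_{jk})_{j\ne k}$ of harmonic polynomials on $\R^3$, of degree at most two, such that
\begin{equation}\label{eq:V}
P_{jk}(0)=0,\qquad e_j\cdot\nabla P_{jk}=0,\qquad e_0\cdot\nabla(P_{jk}+P_{kj})=0.
\end{equation}
For $X\in\R^2$ near $0$, put
\[
H_\eps(X)=\eps^{-2}H(\eps X),\qquad\rho_j=H_\eps-\eta_j\cdot X,\qquad\lambda_j=\eta_j\wedge\nabla H_\eps.
\]
These functions are smooth in $(\eps,X)$ up to $\eps=0$, with $H_0=\frac12X\cdot SX$. Define $G_{jk}$ by the Cauchy problem
\begin{equation}\label{eq:G}
\nabla^\perp\rho_j\cdot\nabla G_{jk}=\nabla\rho_j\cdot(\nabla'P_{jk})(X,\eps H_\eps(X)),\qquad G_{jk}=0\ \text{ on }\{\lambda_k=0\},
\end{equation}
where $\nabla'$ is the horizontal gradient. By (G2), this problem is noncharacteristic at $0$. Thus, for all small $\eps\ge0$, $G_{jk}$ is defined by integration in a flow box containing a fixed disc $\{|X|\le r\}$, and it depends continuously on $(\eps,P_{jk})$.

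\begin{lemma}\label{lem:rigid}
For all sufficiently small $\eps>0$, the only $(P_{jk})\in\mathcal V_\eps$ such that
\begin{equation}\label{eq:Grel}
\lambda_jG_{jk}+\lambda_kG_{kj}=0\quad(j\ne k),\qquad\sum_{j\ne k}G_{jk}\nabla\rho_j=0\qquad\text{on }\{|X|\le r\}
\end{equation}
is the zero family.
\end{lemma}

\begin{proof}
Otherwise there are normalized solutions along a sequence $\eps\to0$, and a subsequence converges to a nonzero family $(P_{jk})$. For $\eps>0$, \eqref{eq:V} gives $\partial_3P_{jk}=\eps\,\eta_j\cdot\nabla'P_{jk}$, and therefore
\[
\eta_j\cdot\nabla'P_{jk}+\eta_k\cdot\nabla'P_{kj}=0.
\]
The limit polynomials are thus independent of the third variable. They satisfy this identity, as well as \eqref{eq:G} and \eqref{eq:Grel} with $\eps=0$. Let $q_{jk}$ be their harmonic conjugates, defined by $\nabla q_{jk}=\nabla^\perp P_{jk}$ and $q_{jk}(0)=0$. Then
\begin{equation}\label{eq:q}
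\eta_j\wedge\nabla q_{jk}+\eta_k\wedge\nabla q_{kj}=0,\qquad\nabla^\perp\rho_j\cdot\nabla(G_{jk}-q_{jk})=0.
\end{equation}
We show that all $q_{jk}$ vanish, which is a contradiction.

\emph{Step 1: $G_{jk}$ is a polynomial.}
Put $m_{jk}=\eta_j\cdot S^{-1}\eta_k$, which is nonzero by (G2). The line $\{\lambda_k=0\}$ is parametrized by $X=tS^{-1}\eta_k$, and on it $\rho_j=\frac12m_{kk}t^2-m_{jk}t$. On this line we can write $q_{jk}=\beta_{jk}\rho_j+\alpha_{jk}t$ with constants $\beta_{jk}$, $\alpha_{jk}$. By \eqref{eq:q}, near $0$,
\[
G_{jk}=q_{jk}-\beta_{jk}\rho_j-\alpha_{jk}\,\frac{m_{jk}-\operatorname{sgn}(m_{jk})\sqrt{\delta_{jk}}}{m_{kk}},\qquad\delta_{jk}=m_{jk}^2+2m_{kk}\rho_j.
\]
The minimum of $\delta_{jk}$ is $m_{jk}^2-m_{jj}m_{kk}<0$, so its zero set is an ellipse centred at $S^{-1}\eta_j$. Hence $\delta_{jk}$ and $\delta_{kj}$ are irreducible and not proportional. It follows that $1$, $\sqrt{\delta_{jk}}$ and $\sqrt{\delta_{kj}}$ are linearly independent over the rational functions. The first relation in \eqref{eq:Grel} now forces $\alpha_{jk}=\alpha_{kj}=0$.

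Since $\lambda_j$ and $\lambda_k$ are independent linear forms, the same relation gives, for each pair $j<k$, an affine function $\sigma=\sigma_{jk}$ such that
\[
G_{jk}=q_{jk}-\beta_{jk}\rho_j=\sigma\lambda_k,\qquad G_{kj}=q_{kj}-\beta_{kj}\rho_k=-\sigma\lambda_j.
\]

\emph{Step 2: $\sigma$ is constant.}
Let $\zeta=\nabla\sigma$. We have $\eta_j\wedge\nabla\rho_j=\lambda_j$, and $\eta_j\wedge\nabla\lambda_k=\eta_j^\perp\cdot S\eta_k^\perp$ is symmetric in $j,k$. The first identity in \eqref{eq:q} therefore becomes
\[
(\beta_{jk}-\eta_k\wedge\zeta)\lambda_j+(\beta_{kj}+\eta_j\wedge\zeta)\lambda_k=0.
\]
Both coefficients vanish. The equations $\Delta q_{jk}=\Delta q_{kj}=0$ then read
\[
\eta_k\wedge\big(2S\zeta+(\tr S)\zeta\big)=\eta_j\wedge\big(2S\zeta+(\tr S)\zeta\big)=0.
\]
As $S$ is positive definite, $\zeta=0$. Hence $\beta_{jk}=\beta_{kj}=0$.

\emph{Step 3: $\sigma$ is zero.}
We have $\nabla\rho_j=SX-\eta_j$ and
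\[
\lambda_k\nabla\rho_j-\lambda_j\nabla\rho_k=(\nabla\rho_j\wedge\nabla\rho_k)\,SX.
\]
The second relation in \eqref{eq:Grel} thus gives the polynomial identity
\[
\sum_{j<k}\sigma_{jk}\,(SX-\eta_j)\wedge(SX-\eta_k)=0.
\]
Evaluating at $SX=\eta_1,\eta_2,\eta_3$ and using (G1), we find that all $\sigma_{jk}$ vanish. So all $q_{jk}$ vanish.
\end{proof}

From now on, $\eps>0$ is fixed so that Lemma \ref{lem:rigid} and (G3) both hold.

\subsection{Estimate of the normal derivatives}

\begin{proposition}\label{prop:shear}
There are $C$ and $M$, independent of $\Gamma$, such that every family \eqref{eq:family} satisfies
\[
\norm{\partial_\nu\mathbf u}_{L^2(\Sigma)}\le CN_M(\mathbf u),\qquad
N_M(\mathbf u):=\norm{\mathcal O\mathbf u}_{H^M(\Omega)}+\norm{\mathcal O\A\mathbf u}_{H^M(\Omega)}.
\]
\end{proposition}

\begin{proof}
Let $f$ be a smooth function depending linearly on $\mathbf u$, defined on $\overline\Omega$, on an open part of $\Sigma$, or on a curve. We write $f\approx0$ if each $C^l$ norm of $f$ on each compact subset is at most $CN_M(\mathbf u)$, for some $C$ and $M$ independent of $\mathbf u$ and $\Gamma$. We write $f\approx g$ if $f-g\approx0$.

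This relation is preserved by differentiation, restriction, multiplication by fixed smooth functions, and integration along the lines of a flow box. It also allows \emph{division}: if $\ell f\approx0$ and $0$ is a regular value of the fixed function $\ell$, then $f\approx0$. To see this, take $\ell$ as a coordinate near its zero set and use Taylor's formula.

\emph{Step 1: the pressures are almost polynomials.}
Let $p_{jk}$ be the pressure of $u_{jk}$. From $\nabla p_{jk}=\A u_{jk}+\Delta u_{jk}$ we get
\[
\partial_{e_j}p_{jk}\approx0,\qquad\partial_{e_0}(p_{jk}+p_{kj})\approx0\qquad\text{on }\overline\Omega.
\]
Hence $\partial_{e_0}\partial_{e_k}p_{jk}\approx-\partial_{e_0}\partial_{e_k}p_{kj}\approx0$. Writing $\Delta p_{jk}=0$ in the basis $(e_0,e_j,e_k)$ now gives
\[
c\,\partial_{e_0}^2p_{jk}+c'\,\partial_{e_k}^2p_{jk}\approx0
\]
with constants $c,c'>0$. Differentiating once more shows that all third derivatives of $p_{jk}$ are $\approx0$.

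Since $\Omega$ is smooth and connected, $p_{jk}-p_{jk}(0)$ is $\approx$ to its Taylor polynomial of degree two at the origin. These polynomials satisfy the linear equations defining $\mathcal V_\eps$ up to terms $\approx0$. Projecting onto $\mathcal V_\eps$, we obtain $(P_{jk})\in\mathcal V_\eps$, linear in $\mathbf u$, with $\nabla p_{jk}\approx\nabla P_{jk}$ on $\overline\Omega$.

\emph{Step 2: transport equations on $\Sigma$.}
Put $w_{jk}=\partial_\nu u_{jk}$. On $\Sigma$ we have $w_{jk}\cdot\nu=0$ and $\curl u_{jk}=\nu\times w_{jk}$. Also $\nabla p_{jk}=-\curl\curl u_{jk}$ there, because $\A u_{jk}$ vanishes on $\Sigma$. The identity $\nu\cdot\curl F=\dive_\Sigma(F\times\nu)$ gives
\begin{equation}\label{eq:div}
\dive_\Sigma w_{jk}=-\partial_\nu p_{jk},\qquad\dive_\Sigma T_a=0.
\end{equation}
The field $w_{jk}$ is tangent and $w_{jk}\cdot e_j\approx0$. So, wherever $T_j\ne0$,
\[
w_{jk}\approx g_{jk}T_j,\qquad g_{jk}:=w_{jk}\cdot T_j/|T_j|^2.
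\]
Recall that $(w_{jk}+w_{kj})\cdot e_0\approx0$ and that the $w_{jk}$ sum to zero. Where $T_1,T_2,T_3$ are nonzero, we therefore have
\begin{equation}\label{eq:g}
T_j\cdot\nabla g_{jk}\approx-\partial_\nu P_{jk},\qquad
\ell_{j0}g_{jk}+\ell_{k0}g_{kj}\approx0,\qquad
\sum_{j\ne k}g_{jk}T_j\approx0.
\end{equation}
Restrict the second relation to $\{\ell_{k0}=0\}$ and divide by $\ell_{j0}$. This yields
\begin{equation}\label{eq:init}
g_{jk}\approx0\quad\text{on the curve $\{\ell_{k0}=0\}$ near each point of $Z$}.
\end{equation}

\emph{Step 3: elimination of the pressures.}
Near the origin, parametrize $\Sigma$ by $x=(\eps X,\eps^2H_\eps(X))$. The normal is parallel to $\mathbf n=(-\eps\nabla H_\eps,1)$, and
\[
\mathbf n-e_j=(-\eps\nabla\rho_j,0),\qquad\mathbf n\times e_j=(\eps\nabla^\perp\rho_j,-\eps^2\lambda_j).
\]
Let $\tilde P_{jk}=P_{jk}(\eps\,\cdot)$, which is again a family in $\mathcal V_\eps$, and let $G_{jk}$ be the corresponding solutions of \eqref{eq:G}. Since $e_j\cdot\nabla P_{jk}=0$, the first relation in \eqref{eq:g} reads
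\[
\nabla^\perp\rho_j\cdot\nabla_Xg_{jk}\approx\nabla\rho_j\cdot(\nabla'\tilde P_{jk})(X,\eps H_\eps(X)).
\]
Relation \eqref{eq:init} holds on the whole initial curve of the flow box, because $(\lambda_j,\lambda_k)$ are coordinates there. Hence $g_{jk}\approx G_{jk}$ on $\{|X|\le r\}$. The other two relations in \eqref{eq:g} say that the left sides of \eqref{eq:Grel} are $\approx0$. By Lemma \ref{lem:rigid}, these left sides define an injective linear map on the finite-dimensional space $\mathcal V_\eps$. Thus $P_{jk}\approx0$.

By \eqref{eq:div}, it follows that $\dive_\Sigma w_{jk}\approx0$ on all of $\Sigma$. By \eqref{eq:g} and \eqref{eq:init}, it also follows that $w_{jk}\approx0$ near every point of $Z$.

\emph{Step 4: propagation along $\Sigma$.}
Fix $j<k$ and write $w_j=w_{jk}$, $w_k=w_{kj}$ and $w_0=-w_j-w_k$. For each $a\in\{0,j,k\}$ we have $w_a\cdot e_a\approx0$ and $\dive_\Sigma w_a\approx0$. Let $\Sigma_0$ be the open set of points near which all three fields are $\approx0$. It contains $Z$, so it meets every component of $\Sigma$. We show that it is closed.

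Let $\bar x\in\overline{\Sigma_0}$. Since $(e_0,e_j,e_k)$ is a basis, we can name the three indices $a,b,c$ so that $\ell_{ab}(\bar x)\ne0$. Then $y_a=e_a\cdot x$ and $y_b=e_b\cdot x$ are coordinates that identify a neighbourhood of $\bar x$ with a rectangle $I_a\times I_b$. There, $T_a$ is a nonvanishing multiple of $\partial/\partial y_b$, and $T_b$ is a nonvanishing multiple of $\partial/\partial y_a$. Writing $w_a\approx g_aT_a$ and $w_b\approx g_bT_b$ as before, we get
\[
\partial_{y_b}g_a\approx0,\qquad\partial_{y_a}g_b\approx0,\qquad\ell_{ac}g_a+\ell_{bc}g_b\approx0.
\]
The set $\Sigma_0$ contains a smaller rectangle $I_a'\times I_b'$. The first relation gives $g_a\approx0$ on $I_a'\times I_b$. Division by $\ell_{bc}$, allowed by (G3), gives $g_b\approx0$ on the same strip. The second relation extends this to $I_a\times I_b$. Division by $\ell_{ac}$ then gives $g_a\approx0$ on $I_a\times I_b$. So $\bar x\in\Sigma_0$.

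Therefore $\Sigma_0=\Sigma$, and the proposition follows by compactness.
\end{proof}

\subsection{The spectral inequality and the Lebeau--Robbiano strategy}

\begin{proof}[Proof of Theorem \ref{th:spectral}]
We use the classical multiplier argument for the wave equation with a pressure; see \cite[Appendix A]{CS13}. For $u\in\E_\Gamma$, let $u(t)=\cos(t\sqrt\A)u$. The field $x\cdot\nabla u(t)+u(t)$ is divergence-free and tangent to $\Sigma$. When we multiply $u_{tt}-\Delta u+\nabla p=0$ by it, the pressure drops out, and
\[
\frac{T_0}2\norm{\nabla u(0)}^2+\Big[\int_\Omega u_t\cdot(x\cdot\nabla u+u)\Big]_0^{T_0}=\frac12\int_0^{T_0}\!\!\int_\Sigma(x\cdot\nu)|\partial_\nu u|^2.
\]
By conservation of energy, the bracket is bounded by $C\norm{\nabla u(0)}^2$, with $C$ independent of $T_0$. Fix $T_0$ large. Combining this identity with Propositions \ref{prop:shear} and \ref{prop:component}, we obtain
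\begin{align*}
\norm{\mathbf u}&\le C\sup_{0\le t\le T_0}\norm{\partial_\nu\mathbf u(t)}_{L^2(\Sigma)}\le C\sup_{0\le t\le T_0}N_M(\mathbf u(t))\\
&\le Ce^{C\sqrt\Gamma}\sum_{l=1}^8\norm{\mathcal O_l\mathbf u}_{L^2(\omega_l)}+C\Gamma^{-1}\norm{\mathbf u}.
\end{align*}
The last term is absorbed for large $\Gamma$. The remaining values of $\Gamma$ follow because $\E_\Gamma$ increases with $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
\emph{Step 1: construction of $\Lambda$.}
Apply Theorem \ref{th:spectral} with $(u_{12},u_{21},u_{13},u_{31},u_{23},u_{32})$ equal to each of
\begin{gather*}
(U_1,U_2,U_3,U_4,U_5,-U_1-\dots-U_5),\\
(U_1,U_2,U_3,-U_1-U_2-U_3,0,0),\qquad(U_1,-U_1,0,0,0,0).
\end{gather*}
In the second case two observations vanish, and the last two are opposite, so we take them on the same set. In the third case only two observations are nonzero. Thus blocks of $5$, $3$ and $1$ fields are recovered from $8$, $5$ and $2$ observations, respectively.

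Split $m$ fields into blocks of five, and split the remainder as $1$, $1+1$, $3$ or $3+1$. The remainder uses $2$, $4$, $5$ or $7$ observations, so the total is $s=\lceil8m/5\rceil$. This defines $\Lambda$ and $a_1,\dots,a_s\in\{e_0,\dots,e_3\}$ such that
\begin{equation}\label{eq:spectralm}
\norm U\le Ce^{C\sqrt\Gamma}\sum_{j=1}^s\norm{a_j\cdot(\Lambda^{\mathsf T}U)_j}_{L^2(\omega_j)}\qquad\text{for all }U\in\E_\Gamma^m.
\end{equation}

\emph{Step 2: observability.}
We follow the strategy of \cite{LR95}, in the direct form given by Miller \cite{Mil10}. Let $0<T\le1$. Apply the theorem of \cite{LBdT25} recalled after \eqref{eq:kalman}, with all supports equal to $\Omega$. In dual form it gives
\[
\norm{\varphi(T)}^2\le Ce^{C/T}\int_{T/2}^T\norm{R^{\mathsf T}\varphi(t)}^2\,dt.
\]
The orthogonal projector $\Pi_\Gamma$ onto $\E_\Gamma^n$ commutes with $\mathbb L^*$. By the positivity of $D$, the energy estimate gives
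\[
\norm{(1-\Pi_\Gamma)\varphi(t)}^2\le Ce^{-c\Gamma T}\norm{\varphi(0)}^2\qquad(T/2\le t\le T).
\]
Apply \eqref{eq:spectralm} to $U=R^{\mathsf T}\Pi_\Gamma\varphi(t)$. Since $B=R\Lambda$, we get
\[
\norm{\varphi(T)}^2\le Ce^{C/T+C\sqrt\Gamma}\Big(\int_0^T\norm{\mathcal C\varphi}^2dt+e^{-c\Gamma T}\norm{\varphi(0)}^2\Big).
\]
Take $\Gamma=L^2/T^2$ with $L\ge1$. The prefactor is at most $e^{\alpha/T}$ with $\alpha=C'(1+L)$. Fix $L$ so large that $cL^2\ge2\alpha$. Then
\[
e^{-\alpha/T}\norm{\varphi(T)}^2-e^{-2\alpha/T}\norm{\varphi(0)}^2\le\int_0^T\norm{\mathcal C\varphi}^2dt.
\]
Apply this inequality on each interval $[2^{-l-1}T,2^{-l}T]$, $l\ge0$, and add. The left sides telescope, and
\[
e^{-2\alpha/T}\norm{\varphi(T)}^2\le\int_0^T\norm{\mathcal C\varphi}^2dt.
\]
This is \eqref{eq:obs} with $K=e^{\alpha/T}$. For $T>1$, we control on $(0,1)$ and extend the controls by zero.
\end{proof}

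\end{document}
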